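\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Je}{\mathsf{Je}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Tree-Size Bounds for Branch-and-Cut\\ with Bounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-cut can be tuned from few samples when its branching constraints and cutting planes come from a finite set, such as the multivariable branches or the disjunctions with coefficients at most $C$. Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV} proved this, and illustrated the strength of these sets by solving Jeroslow's two-constraint integer program with one multivariable branch. In this paper, we determine how far that example extends. When its $n$ unit weights are replaced by random weights from $\{1,\ldots,W\}$, the smallest tree has size $n^{\Theta(\log W/\log(C+1))}$, up to a fixed polynomial factor, for every $C$ and every $W\le 2^{n^{0.99}}$. On Chv\'atal's random knapsack instances, every tree with polynomially bounded coefficients has size $2^{\Omega(n)}$, as does every tree built from a fixed set of $2^{O(n)}$ arbitrary directions. The lower bounds hold for all rules of node, branch, and cut selection, even if every valid knapsack cut in a permitted direction is free. They extend classical results for single-variable branching~\cite{Chv,HT} to dense disjunctions, with an exponent of optimal order.
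\end{abstract}

\section{Introduction}

The size of the tree that branch-and-cut (B\&C) builds on an integer program (IP) depends on which branching constraints and cuts are available and on how the algorithm chooses among them. The choice can be learned from data. Balcan et al.~\cite{BPSV} proved that tuning path-wise scoring rules has pseudo-dimension $O(\Delta^2\log k+\Delta\log b)$, where $\Delta$ bounds the depth of the tree, $k$ the number of children of a node, and $b$ the number of actions at a node. Since $b$ enters logarithmically, very large action sets are affordable. With $n$ variables and depth $O(n)$, the bound is $O(n^2)$ for \emph{multivariable branching}, which may branch on the sum of any set of variables, and $O(n^2\log C)$ for general disjunctions with coefficients at most $C$. The same paper shows what these actions can achieve. Jeroslow's IP $2\sum_i x_i=n$, with $n$ odd, needs exponentially many single-variable branches~\cite{Jer} but only one multivariable branch. In this paper, we ask how far this improvement extends to the same IP with general weights, and to the random knapsack instances of Chv\'atal~\cite{Chv} that inspired the experiments in~\cite{BPSV}. Our lower bounds concern the smallest possible tree, so they limit what any amount of tuning can achieve.

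\subsection{Summary of main contributions}

Our main contribution is a tight trade-off between coefficient size and tree size. Give Jeroslow's IP independent uniform weights from $\{1,\ldots,W\}$, where $W\le 10^n$. One disjunction with coefficients at most $W$ still solves it. We show that with high probability, the smallest tree with coefficients at most $C$ has
\[
2^{\Theta(\Gamma)\pm O(\log n)}\ \text{ leaves, where }\quad
\Gamma=\min\left\{n,\ \frac{\log n\cdot\log W}{\log(C+1)}\right\}
\]
(Theorem~\ref{thm:tight}). There is one range in which our bounds do not match. If both $C=n^{o(1)}$ and $n^{1-o(1)}\le\log W\le o(n)$, the exponents may differ by a factor of $O(\log n)$. For multivariable branching, our results show that polynomial-size trees exist exactly when $W$ is bounded, and that the optimal size at $W=n$ is $n^{\Theta(\log n)}$.

For Chv\'atal's instances, we prove a lower bound of $2^{\Omega(n)}$ whenever $C$ is polynomial in $n$, and we show that polynomial-size trees need coefficients with $\Omega(n)$ bits (Theorem~\ref{thm:chvatal}). The bound $2^{\Omega(n)}$ also holds for \emph{any} set of $2^{O(n)}$ directions that is fixed before the instance is drawn, however large its coefficients are. This is the size of action set for which the guarantee of Balcan et al.\ is $O(n^2)$.

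In Section~\ref{sec:model}, we reduce these questions to covering the feasible points of a knapsack by polytopes. The reduction counts only leaves, so cuts are free and the depth is unrestricted. In Section~\ref{sec:lower}, we prove our main structural result: a leaf that can be fathomed contains only a tiny fraction of the points that nearly fill the knapsack. In Section~\ref{sec:bc}, we apply it to branching and cutting planes and give the matching upper bound.

\subsection{Additional related research}

The closest line of research proves lower bounds for knapsack problems under single-variable branching. Chv\'atal~\cite{Chv} proved an exponential bound for random weights up to $10^{n/2}$. Gu et al.~\cite{GNS} gave instances that remain hard with lifted cover cuts, and Hunsaker and Tovey~\cite{HT} showed that Chv\'atal's random instances remain hard with simple lifted cover cuts. Basu et al.~\cite{BCDJ} proved lower bounds for Jeroslow's IP under sparse disjunctions. Dense disjunctions can defeat such examples: Yang et al.~\cite{YBS} solve an explicit hard family from Chv\'atal's paper in at most seven nodes by multivariable branching.

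A second line of research studies general disjunctions as a proof system, called Stabbing Planes~\cite{Beame,DT,DDM,FGI,GP}. We compare with its bounds in Section~\ref{sec:compare}. The learning theory of B\&C has also advanced, with guarantees for nonlinear scoring rules~\cite{CB} and sample complexity lower bounds for cut selection~\cite{KL}. Our results are complementary, since they bound tree size and not the number of samples.

Our proofs borrow several ideas. Rothvo\ss{} and Sanit\`a~\cite{RS} bounded Chv\'atal rank using the fact that a random weight vector is far from every multiple of a short integer vector, and Lemma~\ref{lem:far} is a version of that fact for subspaces. Lemma~\ref{lem:halasz} is a variant of Hal\'asz's inequality~\cite{Hal,FJZ}. Lemma~\ref{lem:main} combines a greedy step from inverse Littlewood--Offord theory~\cite{TV} with the device of Kahn, Koml\'os, and Szemer\'edi~\cite{KKS} of specifying a subspace by random vectors drawn from it. Lemma~\ref{lem:energy} belongs to the family of additive-energy bounds for discrete cubes~\cite{KT,DGIM}, and like them it is proved by induction on the dimension.

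\section{Main branch-and-cut model}\label{sec:model}

In this section we define the instances and the trees, and then state the covering problem that the rest of the paper studies. Throughout, $n$ exceeds a sufficiently large absolute constant, $\log$ has base two, and $[m]=\{1,\ldots,m\}$. We have not optimized constants.

\subsection{Instances and search trees}

Let $W\ge2$ be an integer, and let $a$ be uniformly distributed on $[W]^n$. Set
\[
\beta=\Big\lfloor\tfrac12\sum_{i}a_i\Big\rfloor
\qquad\text{and}\qquad
F=\{x\in\{0,1\}^n: a^Tx\le\beta\}.
\]
The \emph{weighted Jeroslow instance} and the \emph{Chv\'atal instance} are
\begin{align*}
\Je(a):&\quad \max\{a^Tx : 2a^Tx=2\beta+1,\ x\in\{0,1\}^n\},\\
\Ch(a):&\quad \max\{a^Tx : a^Tx\le\beta,\ x\in\{0,1\}^n\}.
\end{align*}
The first is infeasible by parity. We write $\OPT$ for the optimal value of the second.

A \emph{direction set} is a finite set $\cD\subset\R^n$ that contains the unit vectors and their negatives and does not depend on $a$. A \emph{$\cD$-polytope} is a subset of $[0,1]^n$ defined by finitely many inequalities $\pi^Tx\le\sigma$ with $\pi\in\cD$ and $\sigma\in\R$. For an integer $C\ge1$, let $\cD_C=\{-C,\ldots,C\}^n$.

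\begin{definition}[$\cD$-trees]
A $\cD$-tree is a finite rooted tree whose nodes are $\cD$-polytopes. Its root is $[0,1]^n$, and every point of $F$ in an internal node lies in one of that node's children. The LP of a node $P$ is the LP relaxation of the instance, restricted to $P$. The tree \emph{solves} $\Je(a)$ if the LP of every leaf is infeasible. It solves $\Ch(a)$ if the LP of every leaf is infeasible or has value less than $\OPT+1$.
\end{definition}

Branching on $\pi^Tx\le\sigma$ or $\pi^Tx\ge\sigma+1$, with $\pi$ and $\sigma$ integral and $\pm\pi\in\cD$, gives a node with two children. A node with one child represents any number of cuts with normals in $\cD$. A cut need only be valid for the points of $F$ in the node, and no derivation of it is required. The condition on leaves covers fathoming by infeasibility, by integrality, and by bound, even when the optimum is known in advance and LP bounds are rounded down.

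\subsection{Problem formulation}

Let $\chi_{\cD}(a)$ be the least number of $\cD$-polytopes, each contained in the halfspace $\{x:a^Tx\le\beta+1\}$, whose union contains $F$. Our goal is to bound $\chi_{\cD}(a)$ from below, which suffices by the next lemma.

\begin{lemma}\label{lem:cover}
Every $\cD$-tree that solves $\Je(a)$ has at least $\chi_{\cD}(a)$ leaves. If $\OPT<\beta$, the same holds for $\Ch(a)$.
\end{lemma}

\begin{proof}
The leaves cover $F$. For $\Je(a)$, no leaf meets the hyperplane $a^Tx=\beta+\frac12$. For $\Ch(a)$, no leaf meets the hyperplane $a^Tx=\beta$, because $\OPT+1\le\beta$. By convexity, a leaf that contains a point of $F$ lies entirely below the hyperplane in question.
\end{proof}

\section{Lower bounds for knapsack covers}\label{sec:lower}

We first outline the argument. Fix an integer $\delta$ with $2^{-n/100}W\le\delta\le W$, and let
\[
\eps=\delta/W\qquad\text{and}\qquad X=\{x\in F: a^Tx>\beta-\delta\}.
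\]
The set $X$ occupies roughly an $\eps$ fraction of $\{0,1\}^n$. By LP duality, the points of $X$ in one polytope of a cover nearly satisfy a linear system whose rows add up to $a$. We show that such a system holds on much less than an $\eps$ fraction of the cube. For small direction sets (Section~\ref{sec:small}), it is enough to show that the system has high rank. For large coefficients (Section~\ref{sec:bounded}), a rank bound does not even recover the factor $\eps$, and we need a finer argument.

The first lemma is a routine Fourier estimate of the kind used for random number partitioning~\cite{BCP}. Its proof is in Appendix~\ref{app:slab}.

\begin{lemma}\label{lem:slab}
With probability at least $1-2^{-n/18}$, we have $|X|\ge \eps 2^n/(24n)$.
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $P$ be a nonempty $\cD$-polytope contained in $\{x:a^Tx\le\beta+1\}$. There are $r\le n$ defining inequalities $\pi_j^Tx\le\sigma_j$ of $P$ and multipliers $\lambda_j>0$ such that $a=\sum_j\lambda_j\pi_j$ and
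\[
\sum_{j=1}^r\lambda_j(\sigma_j-\pi_j^Tx)\le\delta\qquad\text{for all }x\in X\cap P.
\]
\end{lemma}

\begin{proof}
Take a basic optimal dual solution of $\max\{a^Tx:x\in P\}$. It satisfies $\sum_j\lambda_j\sigma_j\le\beta+1$, while $a^Tx\ge\beta-\delta+1$ on $X$.
\end{proof}

\subsection{Small direction sets}\label{sec:small}

We begin by showing that a few directions cannot approximate $a$, even on a quarter of the coordinates.

\begin{lemma}\label{lem:far}
Suppose $|\cD|\le B^n$ with $B\ge2$, and let $d\le n/20$ be a positive integer with $\eps\le B^{-20d}$. With probability at least $1-2^{-n}$, no linear combination of $d$ members of $\cD$ is within $6d^2\delta$ of $a$ in $\lceil n/4\rceil$ coordinates.
\end{lemma}

\begin{proof}
Fix the $d$ directions and a set $I$ of $\lceil n/4\rceil$ coordinates. Let $V\subseteq\R^I$ be the projection of the span of the directions. Choose a maximal minor of largest absolute value in a basis matrix of $V$. By Cramer's rule, this gives at most $d$ coordinates such that, on $V$, every other coordinate is a linear combination of them with coefficients in $[-1,1]$.

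Condition on the entries of $a$ in the chosen coordinates. If $a_I$ is within $6d^2\delta$ of $V$ in the maximum norm, then each remaining entry of $a_I$ lies in a prescribed interval of length $12(d+1)d^2\delta$. Such an interval contains at most $25d^3\delta\le2^{5d}\delta$ integers, and at least $n/5$ entries remain. A union bound gives failure probability at most
\[
B^{nd}\,2^n\,(2^{5d}\eps)^{n/5}\le 2^nB^{-2nd}\le2^{-n}.\qedhere
\]
\end{proof}

Call a sequence of $d$ vectors a \emph{block} if each has $\ell_1$-distance at least $3d\delta$ from the span of its predecessors.

\begin{lemma}\label{lem:halasz}
Suppose $v_1,\ldots,v_n\in\R^r$ contain $h$ blocks with disjoint index sets, where $h\ge 2$ is even. For $x$ uniform on $\{0,1\}^n$ and any $y\in\R^r$,
\[
\Pr_x\Big(\Big\|\sum_ix_iv_i-y\Big\|_1\le\delta\Big)\le 6h^{-d/2}.
\]
\end{lemma}

\begin{proof}
Let $\theta\in\R^r$ have independent Cauchy coordinates, scaled so that $\E e^{\ii\theta^Tv}=e^{-\|v\|_1/\delta}$. The probability is at most
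\[
e\cdot\E_x e^{-\|\sum_i x_iv_i-y\|_1/\delta}
\le e\cdot\E_\theta\prod_{i=1}^n|\cos(\theta^Tv_i/2)|
\le e\cdot\max_{I}\E_\theta\prod_{i\in I}\cos^h(\theta^Tv_i/2),
\]
where $I$ ranges over the $h$ blocks and the last step is H\"older's inequality. The last expectation equals $\E e^{-\|\sum_{i\in I}k_iv_i\|_1/\delta}$, where the $k_i$ are independent copies of $\mathrm{Bin}(h,\frac12)-h/2$. Each $k_i$ takes any given value with probability at most $h^{-1/2}$. The expectation is therefore at most $h^{-d/2}\sum_{w\in\Lambda}e^{-\|w\|_1/\delta}$, where $\Lambda$ is the rank-$d$ lattice generated by the block.

Every nonzero $w\in\Lambda$ has $\|w\|_1\ge3d\delta$, as one sees from its last nonzero coefficient. By comparing volumes in the span of $\Lambda$, at most $(2j+3)^d\le5^{jd}$ lattice points have norm below $(j+1)3d\delta$, for each $j\ge1$. So the sum over $\Lambda$ is at most $1+\sum_{j\ge1}(5e^{-3})^{jd}\le2$.
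\end{proof}

\begin{theorem}\label{thm:small}
Let $\cD$ be a direction set with $|\cD|\le B^n$, where $B\ge2$, and let $d$ be a positive integer with $B^{21d}\le W$. With probability at least $1-1/n$,
\[
\chi_{\cD}(a)\ge\frac1{144n}\left(\frac{n}{dB^{44}}\right)^{d/2}.
\]
\end{theorem}

\begin{proof}
We may assume $d\le nB^{-44}$, since otherwise the bound is less than one. Take $\delta=\lfloor WB^{-20d}\rfloor$, so that $2^{-n/100}\le B^{-21d}\le\eps\le B^{-20d}$. Suppose the events of Lemmas~\ref{lem:slab} and~\ref{lem:far} hold, and let $P$ belong to a minimum cover. With the notation of Lemma~\ref{lem:dual}, let $v_1,\ldots,v_n\in\R^r$ be the columns of the matrix with rows $\lambda_j\pi_j^T$, and let $y_j=\lambda_j\sigma_j$. Then $a_i=\one^Tv_i$, and $\|\sum_ix_iv_i-y\|_1\le\delta$ for all $x\in X\cap P$.

We claim that the columns contain $h=2\lfloor n/(4d)\rfloor\ge n/(4d)$ disjoint blocks. Build blocks greedily, one vector at a time. If this process stops early, then more than $n/2$ unused columns lie within $\ell_1$-distance $3d\delta$ of a subspace $V$ of dimension $d'<d$. We derive a contradiction by choosing rows in proportion to determinants, as in volume sampling~\cite{DRVW}.

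Let $M$ be an $r\times d'$ basis matrix of $V$. For each set $R$ of $d'$ rows with $\det M_R\ne0$, define $T_Rv=v-MM_R^{-1}v_R$. (If $d'=0$, then $T_R$ is the identity and $\det M_R=1$.) The map $T_R$ vanishes on $V$. The $j$th entry of $T_Rv$ is zero for $j\in R$, and for $j\notin R$ it has absolute value $|\det[M\ v]_{R\cup\{j\}}|/|\det M_R|$. Expanding determinants along the last column gives
\[
\sum_R|\det M_R|\,\|T_Rv\|_1
\le(d'+1)\sum_{|R'|=d'+1}|\det[M\ v]_{R'}|
\le d\,\|v\|_1\sum_R|\det M_R|.
\]
Apply this to each unused column minus its nearest point in $V$. For some $R$, the average of $\|T_Rv_i\|_1$ over the unused columns is at most $3d^2\delta$. Hence $\|T_Rv_i\|_1\le6d^2\delta$ for more than $n/4$ indices $i$. But $\one^TT_Rv_i$ is the $i$th entry of $a-\sum_{j\in R}c_j\lambda_j\pi_j$, where $c^T=\one^TMM_R^{-1}$. This contradicts Lemma~\ref{lem:far} and proves the claim.

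Lemma~\ref{lem:halasz} now gives $|X\cap P|\le6(4d/n)^{d/2}2^n$. Dividing the bound of Lemma~\ref{lem:slab} by this quantity, and using $\eps\ge B^{-21d}$ and $4\le B^2$, proves the theorem.
\end{proof}

\subsection{Bounded coefficients}\label{sec:bounded}

Theorem~\ref{thm:small} says nothing about $\cD_C$ once $C$ exceeds a small power of $n$. To handle every $C$, we use the fact that a large subset of a box must spread out in many dimensions when it is added to itself. For a finitely supported function $f$ on $\Z^r$, write $\hat f(\theta)=\sum_vf(v)e^{2\pi\ii\theta^Tv}$. Integrals in $\theta$ are over $[0,1]^r$. The next lemma is proved in Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:energy}
There are absolute constants $\kappa$ and $h_0$ with the following property. Let $h\ge h_0$ be even, let $Q\ge\max\{h,2r+1\}$ be an integer, and let $\mu$ be the uniform distribution on a nonempty set $A\subseteq\{-Q,\ldots,Q\}^r$. Then
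\[
\int|\hat\mu|^h\le\kappa\,|A|^{-1-\log h/(12\log Q)}.
\]
\end{lemma}

For the rest of this section, set
\[
\delta=\lceil2^{-n/100}W\rceil,\qquad
\eta=\frac{\log n}{12\log(3nC)},\qquad
S=\eps^{-\eta/500}.
\]
Call a matrix $\Pi\in\{-C,\ldots,C\}^{r\times n}$ with $r\le n+1$ \emph{compatible} with $a$ if $|a^Tz|\le n^2\delta$ for every $z\in\{0,\pm1\}^n$ with $\Pi z=0$. In other words, $\Pi x$ nearly determines $a^Tx$. Define $\rho(\Pi)=\max_y\Pr_x(\Pi x=y)$, where $x$ is uniform on $\{0,1\}^n$. Nearly fixing $a^Tx$ is an event of probability roughly $\eps$. Our main structural result says that doing so with bounded coefficients costs a further factor of $S$.

\begin{lemma}\label{lem:main}
Suppose $S\ge n^6$. With probability at least $1-9n^2/S$, every matrix $\Pi$ compatible with $a$ has $\rho(\Pi)<\eps/S$.
\end{lemma}

\begin{proof}
We show that a counterexample $\Pi$ would confine many entries of $a$ to the vicinity of a short list of values, and that this is unlikely. For $K\subseteq[n]$, let $\nu$ be the distribution on $\{0,\pm1\}^K$ of the difference of two independent uniform points of $\{0,1\}^K$. Put
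\[
\tau=\frac{40\ln S}{n},\qquad q=\frac{\tau\eps^2}{4S^2},\qquad L=\left\lfloor\frac{1}{\eps S^{128}}\right\rfloor .
\]
Since $S\ge n^6$ and $\eps\ge2^{-n/100}$, we have $36/n\le\tau\le1/10$.

Split $[n]$ into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and fix a set $K_0$ of $\lfloor n/10\rfloor$ indices in each half. For either set,
\[
\E_a\,\nu\{z:|a_{K_0}^Tz|\le n^2\delta\}\le2^{-|K_0|}+(2n^2\delta+1)/W\le4n^2\eps.
\]
By Markov's inequality, with probability at least $1-8n^2/S$ both sets satisfy
\begin{equation}\label{eq:start}
\nu\{z:|a_{K_0}^Tz|\le n^2\delta\}\le S\eps.
\end{equation}
In Steps 1--3 we assume that~\eqref{eq:start} holds and that some compatible $\Pi$, with columns $v_1,\ldots,v_n$, has $\rho(\Pi)\ge\eps/S$.

\medskip\noindent\emph{Step 1: many columns are popular differences.}
Let $\Pi_K$ consist of the columns indexed by $K$, and define $g_K(v)=\nu\{z:\Pi_Kz=v\}$. The function $g_K$ is even, and $g_K(v)\le g_K(0)$ by the Cauchy--Schwarz inequality. For $i\notin K$,
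\[
g_{K\cup\{i\}}(0)=\tfrac12\big(g_K(0)+g_K(v_i)\big),
\]
so $g_K(0)$ does not increase as $K$ grows. Cauchy--Schwarz also gives $\rho(\Pi)^2\le g_{N_1}(0)g_{N_2}(0)$, where $N_1,N_2$ are the two halves. Thus some half $N$ has $g_N(0)\ge\eps/S$.

Start with $K=K_0\subseteq N$. By compatibility and~\eqref{eq:start}, $g_K(0)\le S\eps$. While some $i\in N\setminus K$ has $g_K(v_i)<(1-\tau)g_K(0)$, add it to $K$. Each addition multiplies $g_K(0)$ by less than $e^{-\tau/2}$, so there are at most $4\ln S/\tau=n/10$ additions. At the end,
\begin{equation}\label{eq:popular}
|K|\le n/5,\qquad g_K(0)\ge\eps/S,\qquad g_K(v_i)\ge(1-\tau)g_K(0)\ \text{ for all }i\in N\setminus K.
\end{equation}

\medskip\noindent\emph{Step 2: there are few popular differences.}
Let $A=\{v:g_K(v)\ge(1-2\tau)g_K(0)\}$, and let $\mu$ be uniform on $A$. The set $A$ is symmetric, so $\hat\mu$ is real. We have $\hat g_K(\theta)=\prod_{i\in K}\cos^2(\pi\theta^Tv_i)\in[0,1]$ and
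\[
\int\hat g_K\,\hat\mu=\E_{v\sim\mu}\,g_K(v)\ge(1-2\tau)g_K(0)=(1-2\tau)\int\hat g_K .
\]
Let $h\in\{n,n+1\}$ be even. By Jensen's inequality for the probability density $\hat g_K/g_K(0)$,
\[
\int|\hat\mu|^h\ge\int\hat g_K\,\hat\mu^h\ge(1-2\tau)^hg_K(0)\ge e^{-3\tau n}\eps/S=\eps S^{-121}.
\]
Vectors in $A$ have entries of magnitude at most $nC$. Lemma~\ref{lem:energy} with $Q=3nC$ gives $|A|^{1+\eta}\le S^{122}/\eps$. Since $1/(1+\eta)\le1-\eta/2$ and $\eps^{\eta/2}=S^{-250}$, we conclude that $|A|\le L$.

\medskip\noindent\emph{Step 3: a witness that does not mention $\Pi$.}
There are too many matrices for a union bound, so we replace $\Pi$ by a sample from its kernel. For every $K\subseteq[n]$ and every subspace $U\subseteq\R^K$, fix a list $\cL(K,U)\subseteq\{0,\pm1\}^K$ with one representative from each of the $L$ cosets of $U$ that have the largest $\nu$-measure. If fewer cosets have positive measure, use all of those. Ties and representatives are decided independently of $a$.

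A \emph{record} consists of a set $K$ with $|K|\le n/5$ and a sequence $(i_j,z_j,z_j')_{j=1}^m$ with $m\ge0$. The $i_j$ are distinct indices outside $K$, the vectors $z_j,z_j'$ lie in $\{0,\pm1\}^K$, and the differences $z_j-z_j'$ are linearly independent. We write $U$ for the span of these differences. The \emph{weight} of the record is $\prod_{j=1}^m\big(\nu(z_j)\nu(z_j')/q\big)$. Say that $z$ \emph{fits} $i$ if $|a_i-a_K^Tz|\le n^2\delta$. The record is \emph{valid} for $a$ if
\begin{itemize}
\item $z_j$ and $z_j'$ both fit $i_j$, for every $j$, and
\item at least $n/20$ indices outside $K\cup\{i_1,\ldots,i_m\}$ are each fit by a member of $\cL(K,U)$.
\end{itemize}

We claim that the valid records have total weight at least one. Take $K$ from Step 1. For $i\in N\setminus K$, let $Z_i=\{z\in\{0,\pm1\}^K:\Pi_Kz=v_i\}$. Every member of $Z_i$ fits $i$ by compatibility, and $\nu(Z_i)\ge\eps/(2S)$ by~\eqref{eq:popular}. Call $i$ \emph{settled} if one coset of $U$ contains at least a $1-\tau$ fraction of the measure of $Z_i$.

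Generate a random record as follows, starting from the empty sequence. While some unused $i\in N\setminus K$ is unsettled, take the least such $i$. Draw $(z,z')$ from $\nu\times\nu$ conditioned on the event that $z,z'\in Z_i$ and $z-z'\notin U$, and append $(i,z,z')$. Because $i$ is unsettled, this event has measure at least $\tau\nu(Z_i)^2\ge q$. So the probability of generating any given record is at most its weight, and it suffices to show that the generated record is always valid.

Each round increases $\dim U$, so there are at most $n/5$ rounds. At the end, at least $\lfloor n/2\rfloor-2n/5\ge n/20$ indices of $N\setminus K$ are unused, and all of them are settled. Since $U\subseteq\ker\Pi_K$, the map $\Pi_K$ is constant on each coset of $U$. Call a coset \emph{heavy} if its measure is at least $(1-2\tau)g_K(0)$. Then $\Pi_K$ sends heavy cosets to points of $A$. It does so injectively, because two heavy cosets together have measure greater than $g_K(0)=\max_vg_K(v)$. By Step 2 there are at most $L$ heavy cosets, so each has a representative in $\cL(K,U)$. For a settled $i$, the coset that contains most of $Z_i$ has measure at least $(1-\tau)^2g_K(0)$, so it is heavy. Its representative lies in $Z_i$ and therefore fits $i$. This proves the claim.

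\medskip\noindent\emph{Step 4: valid records are rare.}
We now return to a uniformly random $a$. Any $k$ linearly independent linear forms with coefficients in $\{0,\pm1\}$ all have magnitude at most $n^2\delta$ at $a$ with probability at most $(3n^2\eps)^k$. To see this, add independent uniform noise from $[-\frac12,\frac12]$ to each $a_i$, which changes each form by at most $n/2$. Choose $k$ coordinates on which the forms have nonzero determinant, and condition on the others. The determinant is an integer, so the chosen coordinates must lie in a set of volume at most $(2n^2\delta+n)^k\le(3n^2\delta)^k$. They are uniform on a cube of volume $W^k$.

Fix a record, and let $u=\lceil n/20\rceil$. There are at most $2^nL^u$ ways to choose $u$ further indices $i$ and a vector $w_i\in\cL(K,U)$ for each. For any such choice, the $2m+u$ forms
\[
a_{i_j}-a_K^Tz_j,\qquad a_{i_j}-a_K^Tz_j',\qquad a_i-a_K^Tw_i
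\]
are linearly independent, since the indices are distinct and the differences $z_j-z_j'$ are independent. So the record is valid with probability at most $2^nL^u(3n^2\eps)^{2m+u}$. The records with a given $K$ and $m$ have total weight at most $(n/q)^m$. Moreover,
\[
\frac nq(3n^2\eps)^2=\frac{36n^5S^2}{\tau}\le S^3
\qquad\text{and}\qquad 3n^2\eps L\le S^{-127}.
\]
Summing over $K$ and over $m\le n/5$, the expected total weight of the valid records is at most $n4^nS^{3n/5}S^{-127n/20}\le S^{-n}$. By Markov's inequality and Step 3, the probability that~\eqref{eq:start} holds and a counterexample $\Pi$ exists is at most $S^{-n}$. Adding the probability that~\eqref{eq:start} fails completes the proof.
\end{proof}

We now derive the lower bound for every coefficient size.

\begin{theorem}\label{thm:bounded}
There is an absolute constant $c>0$ such that for all $C\ge1$ and $W\ge2$, with probability at least $1-1/n$,
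\[
\log\chi_{\cD_C}(a)\ge c\cdot\min\{n,\log W\}\cdot\frac{\log n}{\log(nC)}-6\log n.
\]
\end{theorem}

\begin{proof}
Our choice of $\delta$ gives $\log(1/\eps)\ge\min\{n,\log W\}/200$. It therefore suffices to show that $\chi_{\cD_C}(a)\ge S/n^6$, and we may assume $S\ge n^6$. Suppose the events of Lemmas~\ref{lem:slab} and~\ref{lem:main} hold, and let $P$ belong to a minimum cover. Rounding down the right-hand sides of $P$ shrinks it without losing integer points, so we may assume they are integers.

Apply Lemma~\ref{lem:dual}. The slacks at integer points of $P$ are nonnegative integers, so every inequality with $\lambda_j>\delta$ is tight on all of $X\cap P$. The other inequalities contribute $a'=\sum_{j:\lambda_j\le\delta}\lambda_j\pi_j$, and $\|a'\|_\infty\le n\delta C$. Let $\pi_*\in\cD_C$ be an integer vector nearest to $a'/(n\delta)$. If $z\in\{0,\pm1\}^n$ is orthogonal to every $\pi_j$ with $\lambda_j>\delta$, then
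\begin{equation}\label{eq:round}
|a^Tz-n\delta\,\pi_*^Tz|\le n^2\delta/2.
\end{equation}
Let the rows of $\Pi$ be $\pi_*$ and the $\pi_j$ with $\lambda_j>\delta$. By~\eqref{eq:round}, $\Pi$ is compatible with $a$. For $x,x'\in X\cap P$, inequality~\eqref{eq:round} gives $|\pi_*^T(x-x')|\le n/2+1/n$. Hence $\Pi x$ takes at most $n$ values on $X\cap P$, and Lemma~\ref{lem:main} gives $|X\cap P|\le n2^n\eps/S$. By Lemma~\ref{lem:slab}, the cover has at least $S/(24n^2)$ members.
\end{proof}

\section{Branch-and-cut for knapsack problems}\label{sec:bc}

We now apply Theorems~\ref{thm:small} and~\ref{thm:bounded} to the branching constraints and cover cuts considered by Balcan et al.~\cite{BPSV}.

\subsection{Branching}

\subsubsection{Branching on general disjunctions}

The upper bound branches on the digits of the weights, starting from the most significant. Branching on the dominant part of a weight vector is a known idea; see Krishnamoorthy and Pataki~\cite{KP}.

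\begin{lemma}\label{lem:upper}
For every $a\in[W]^n$, branching on disjunctions with normals in $\{0,\ldots,C\}^n$ solves $\Je(a)$, without cuts, using at most $\min\{2^n,\,4n^{\lfloor\log W/\log(C+1)\rfloor}\}$ leaves.
\end{lemma}

\begin{proof}
Complete enumeration gives $2^n$ leaves. For the second bound, let $k=\lfloor\log W/\log(C+1)\rfloor$ and write $a=\sum_{j=0}^k(C+1)^j\pi_j$ with $\pi_j\in\{0,\ldots,C\}^n$. Consider a node at which $\pi_k^Tx,\ldots,\pi_{j+1}^Tx$ are fixed to integers. Let $T_j$ be the largest number of leaves needed below such a node.

If $j=0$, the equation of $\Je(a)$ fixes $\pi_0^Tx$ to a non-integer, so $T_0\le2$. If $j\ge1$, then
\[
0\le\sum_{l<j}(C+1)^l\pi_l^Tx<n(C+1)^j\qquad\text{on }[0,1]^n,
\]
so the equation confines $\pi_j^Tx$ to a half-open interval of length $n$. Branching on $\pi_j$ splits the node into two infeasible leaves and $n$ nodes at which $\pi_j^Tx$ is a fixed integer. Hence $T_j\le nT_{j-1}+2$, and $T_k\le4n^k$.
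\end{proof}

We may skip any branch that removes no point from the LP of its node. Since the objective of $\Je(a)$ is constant on that LP, every remaining branch cuts off an optimal LP solution. For unit weights, the construction is the three-node tree of~\cite{BPSV}. The next theorem shows that no use of bounded disjunctions and knapsack cuts improves its exponent by more than a constant factor.

\begin{theorem}\label{thm:tight}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma>0$ with the following property. Let $2\le W\le10^n$ and $C\ge1$ satisfy at least one of
\[
\text{(i) }\ \log W\le n^{1-\gamma},\qquad
\text{(ii) }\ C\ge n^\gamma,\qquad
\text{(iii) }\ \log W\ge\gamma n.
\]
Let $s$ be the least number of leaves of a $\cD_C$-tree that solves $\Je(a)$. With probability at least $1-1/n$,
\[
c_\gamma\Gamma-6\log n\ \le\ \log s\ \le\ \Gamma+2,
\qquad\text{where }\ \Gamma=\min\left\{n,\frac{\log n\cdot\log W}{\log(C+1)}\right\}.
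\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. By Lemma~\ref{lem:cover}, it remains to bound $\chi_{\cD_C}(a)$ from below. Let $B=2C+1\le(C+1)^2$, and note that $\min\{n,\log W\}\ge\frac14\log W$.

\emph{Case 1: $B>n^{\gamma/88}$.} This includes (ii). Here $\log(nC)\le(1+176/\gamma)\log(C+1)$, and Theorem~\ref{thm:bounded} gives the claim.

\emph{Case 2: $B\le n^{\gamma/88}$ and (iii) holds.} Theorem~\ref{thm:bounded} gives $\log\chi_{\cD_C}(a)\ge c\gamma n/2-6\log n$.

\emph{Case 3: $B\le n^{\gamma/88}$ and (i) holds.} Let $d=\lfloor\log W/(21\log B)\rfloor$. If $d\ge1$, then $n/(dB^{44})\ge n^{\gamma/2}$, and Theorem~\ref{thm:small} gives $\log\chi_{\cD_C}(a)\ge\frac{\gamma d}{4}\log n-\log(144n)$. This inequality is trivial if $d=0$. The claim follows because $d\ge\log W/(42\log(C+1))-1$.
\end{proof}

\subsubsection{Multivariable branching constraints}

Multivariable branches have normals in $\cD_1$, and for $C=1$ the tree of Lemma~\ref{lem:upper} uses only multivariable branches. So if $W\to\infty$ and $\log W\le n^{1-\gamma}$, the smallest multivariable branching tree for $\Je(a)$ has $n^{\Theta(\log W)}$ leaves with high probability. For all larger $W$, Theorem~\ref{thm:bounded} gives a lower bound of $2^{\Omega(\min\{n,\log W\})}$. The example of Balcan et al.\ therefore extends, with polynomial-size trees, to every bounded range of weights and to no unbounded range.

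\subsection{Cutting planes}

For Chv\'atal instances, $F$ is the feasible set. A $\cD$-tree may thus use every locally or globally valid cut whose normal lies in $\cD$. Cover cuts and extended cover cuts have $C=1$, and cover cuts obtained by sequential up-lifting have $C\le n$. The next theorem includes Chv\'atal's original range of weights, $W=\lfloor10^{n/2}\rfloor$.

\begin{theorem}\label{thm:chvatal}
Let $W\ge3^n$. Each of the following holds with probability at least $1-2/n$.
\begin{enumerate}
\item For a given $C\ge1$, every $\cD_C$-tree that solves $\Ch(a)$ has at least $n^{-6}\,2^{cn\log n/\log(nC)}$ leaves. This is $2^{\Omega(n)}$ when $C\le n^{O(1)}$, and it is superpolynomial when $C=2^{o(n)}$.
\item For a given direction set with $|\cD|\le B^n$, where $B\ge2$, every $\cD$-tree that solves $\Ch(a)$ has at least $2^{\lfloor n/(4B^{44})\rfloor}/(144n)$ leaves. This is $2^{\Omega(n)}$ when $|\cD|\le2^{O(n)}$.
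\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed $x\in\{0,1\}^n$, the equation $a^Tx=\beta$ implies $a^T(\one-2x)\in\{0,1\}$, which has probability at most $2/W$. So $\OPT<\beta$ with probability at least $1-2(2/3)^n$, and then Lemma~\ref{lem:cover} applies. The first statement follows from Theorem~\ref{thm:bounded}. For the second, let $d=\lfloor n/(4B^{44})\rfloor$, which satisfies $B^{21d}\le3^n$. The statement is trivial if $d=0$ and follows from Theorem~\ref{thm:small} otherwise.
\end{proof}

The second statement also applies to a pool of directions learned from a training set, because such a pool is independent of a fresh instance. The first shows that polynomial-size trees require $\log C=\Omega(n)$. At that point the expression $n^2\log C$ in the pseudo-dimension bound of~\cite{BPSV} is at least of order $n^3$.

\subsection{Comparison to existing bounds}\label{sec:compare}

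The bounds of Chv\'atal~\cite{Chv} and of Hunsaker and Tovey~\cite{HT} for $\Ch(a)$ require single-variable branching. Theorem~\ref{thm:chvatal} keeps a linear exponent while allowing every disjunction and every valid cut with polynomial coefficients. Chv\'atal's model also permits pruning by dominance between nodes and by divisibility, which ours does not include.

For dense disjunctions, Fleming et al.~\cite{FGI} proved a bound of $2^{n^{\Omega(1)}}$ for certain CNF formulas when coefficients are quasi-polynomial. Gl\"aser and Pfetsch~\cite{GP} proved a bound of $2^{n^{1/6-o(1)}}$ for clique-coloring IPs with no restriction on coefficients. The fully exponential bounds of Dadush and Tiwari~\cite{DT} and Dey et al.~\cite{DDM} also allow arbitrary coefficients, but rely on polytopes with exponentially many facets or on extended formulations of them. Our bounds reach $2^{\Omega(n)}$ with a single random constraint, allow free cuts, and give the correct dependence on $C$. Some restriction on coefficients is necessary for our instances, since the direction $a$ solves $\Je(a)$ with one branch and $\Ch(a)$ with one valid cut.

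\section{Conclusions and future research}

We showed that when Jeroslow's IP is given random weights, branching on the digits of the weights is essentially the best use of bounded coefficients. We also showed that neither polynomial coefficients nor any fixed set of $2^{O(n)}$ directions yields subexponential trees on Chv\'atal's instances. Three questions remain open. The first is whether Theorem~\ref{thm:tight} holds without conditions (i)--(iii), for example when $C=1$ and $\log W=n/\log n$. The second is whether Theorem~\ref{thm:bounded} holds for every direction set of size $(2C+1)^n$; Theorem~\ref{thm:small} gives information only when $C$ is at most a small power of $n$. The third concerns action sets that are small but depend on the instance and have large coefficients, such as Gomory cuts read from the simplex tableau. The sample complexity guarantees of~\cite{BPSV} cover these sets, but our lower bounds do not.

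\appendix

\section{Analysis of $X$}\label{app:slab}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Let $\zeta=\frac12\sum_ia_i-\beta\in\{0,\frac12\}$, and let $D=a^Tx-\beta$ for $x$ uniform on $\{0,1\}^n$. The Fej\'er kernel $\Phi(\theta)=\delta^{-1}(\sin\pi\delta\theta/\sin\pi\theta)^2$ is nonnegative, has integral one over a period, and has Fourier coefficients $\max\{0,1-|k|/\delta\}$. Therefore
\[
\Pr_x(|D|<\delta)\ge\int_{-1/2}^{1/2}\Phi(\theta)\cos(2\pi\zeta\theta)\prod_{i=1}^n\cos(\pi a_i\theta)\,d\theta.
\]
The integrand is nonnegative for $|\theta|\le1/(2W)$. For $|\theta|\le1/(4nW)$, we have $\Phi(\theta)\ge4\delta/\pi^2$, and the product of the $n+1$ cosines is at least $0.9$. So the range $|\theta|\le1/(2W)$ contributes at least $\eps/(6n)$.

For $1/(2W)\le|\theta|\le1/2$, summing a geometric series gives
\[
|\E\cos(2\pi a_i\theta)|\le\frac{1}{W\sin(\pi/(2W))}\le\frac1{\sqrt2}.
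\]
Hence $\E|\cos(\pi a_i\theta)|\le(\frac12+\frac1{2\sqrt2})^{1/2}\le2^{-1/9}$. The contribution of this range thus has expected absolute value at most $2^{-n/9}$. By Markov's inequality, with probability at least $1-2^{-n/18}$ its absolute value is at most $2^{-n/18}\le\eps/(12n)$. In that case $\Pr_x(|D|<\delta)\ge\eps/(12n)$.

Finally, replacing $x$ by $\one-x$ replaces $D$ by $2\zeta-D$. This maps the points with $0<D<\delta$ injectively into $X$. So $X$ contains at least half of the points with $|D|<\delta$.
\end{proof}

\section{Sums of vectors in a box}\label{app:energy}

We prove Lemma~\ref{lem:energy} by reducing it to one dimension. All implied constants in this appendix are absolute. The first lemma is a concentration estimate of a classical type, which we prove by the level-set method of Hal\'asz~\cite{Hal}. We use the inequality $|T+T'|\ge\min\{1,|T|+|T'|\}$ for the measures of nonempty closed sets $T,T'\subseteq\R/\Z$~\cite{Kne}.

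\begin{lemma}\label{lem:uniform}
Let $Z_1,\ldots,Z_h$ be independent, with $Z_l$ uniform on a set of $J_l\ge1$ integers. Then $\sum_lZ_l$ takes each value with probability $O\big((1+\sum_l(J_l^2-1))^{-1/2}\big)$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform distribution on a set of $J\ge2$ integers. We first show that
\begin{equation}\label{eq:moment}
\int|\hat u|^q=O\big(1/(J\sqrt q)\big)\qquad\text{for all real }q\ge2.
\end{equation}
Let $T(y)=\{\theta:1-|\hat u(\theta)|^2\le y\}$. For independent $Z,Z'\sim u$, we have $1-|\hat u(\theta)|^2=2\E\sin^2(\pi\theta(Z-Z'))$. The square root of this expression is subadditive in $\theta$, so the $k$-fold sumset of $T(y)$ lies in $T(k^2y)$. By Parseval's identity, $|T(1/4)|\le4/(3J)<1$. For $0<y\le1/4$, the sumset inequality with $k=\lfloor1/(2\sqrt y)\rfloor$ then gives $|T(y)|\le6\sqrt y/J$. Since $|\hat u|^q\le e^{-q(1-|\hat u|^2)/2}$, the integral over $T(1/4)$ is at most
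\[
\int_0^\infty\frac q2e^{-qy/2}\,\frac{6\sqrt y}{J}\,dy=O\big(1/(J\sqrt q)\big).
\]
The integral over the complement is at most $(3/4)^{(q-2)/2}/J$, again by Parseval. This proves~\eqref{eq:moment}.

Now discard the variables with $J_l=1$. If none remain, the lemma is trivial. Otherwise let $\Sigma$ be the sum of $J_l^2$ over those that remain, so that $\Sigma\ge1+\sum_l(J_l^2-1)$. If some $J_l^2\ge\Sigma/2$, then every value has probability at most $1/J_l\le\sqrt{2/\Sigma}$. If not, use Fourier inversion and H\"older's inequality with the exponents $q_l=\Sigma/J_l^2\ge2$. Since $J_l\sqrt{q_l}=\sqrt\Sigma$, the bound~\eqref{eq:moment} gives probability $O(\Sigma^{-1/2})$.
\end{proof}

The next lemma improves the exponent in the Hausdorff--Young inequality for functions with small support. The classical inequality corresponds to $\xi=0$.

\begin{lemma}\label{lem:young}
There is an absolute constant $\kappa\ge1$ with the following property. Let $h\ge4$ be even, let $M\ge h$ be an integer, and define $\xi=\log h/(2\log M)$ and $1/p=1-(1+\xi)/h$. If $f:\Z^m\to\mathbb C$ is supported on a product of $m$ sets of size at most $M$, then $\int|\hat f|^h\le\kappa^m\|f\|_p^h$.
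\end{lemma}

\begin{proof}
First let $m=1$. Since $h$ is even, replacing $f$ by $|f|$ does not decrease the integral. So assume $f\ge0$ and $\|f\|_p=1$. List the values of $f$ as $f_1\ge\cdots\ge f_M\ge f_{M+1}=0$. Then $f=\sum_{j=1}^Mw_ju_j$, where $w_j=j(f_j-f_{j+1})\ge0$ and $u_j$ is uniform on the points that carry the $j$ largest values. The integral $\int|\hat f|^h$ is the value at zero of the convolution of $h/2$ copies of $f$ and $h/2$ copies of its reflection. By Lemma~\ref{lem:uniform},
\begin{align*}
\int|\hat f|^h&\le O(1)\sum_{j_1,\ldots,j_h}w_{j_1}\cdots w_{j_h}\Big(1+\sum_l(j_l^2-1)\Big)^{-1/2}\\
&=O(1)\int_0^\infty e^{-s^2}\Big(\sum_jw_j\psi_j\Big)^hds,
\qquad\text{where }\psi_j=e^{-s^2(j^2-1)}.
\end{align*}
Because $\psi_j$ decreases in $j$, summation by parts gives $\sum_jw_j\psi_j\le\sum_jf_j\psi_j$.

Put $\omega_j=j^{1/2+\xi}\psi_j^{h/2}$ and $\alpha=1/(2+2\xi)\in[\frac13,\frac12]$. Then
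\[
f_j\psi_j=(f_j^p)^{\frac1p-\frac1h}\cdot(f_j^p\omega_j)^{\frac1h}\cdot\big(j^{\alpha-1}\psi_j^{\alpha h}\big)^{\frac{1+\xi}{h}}.
\]
The three outer exponents are positive and sum to one. By H\"older's inequality,
\[
\Big(\sum_jf_j\psi_j\Big)^h\le\Big(\sum_jf_j^p\omega_j\Big)\Big(\sum_jj^{\alpha-1}\psi_j^{\alpha h}\Big)^{1+\xi}.
\]
For $j\ge2$ we have $\psi_j\le e^{-s^2j^2/2}$. Comparing with an integral, the last sum is $1+O((s\sqrt h)^{-\alpha})$, and its $(1+\xi)$th power is $O(1+(s\sqrt h)^{-1/2})$. Therefore
\[
\int|\hat f|^h\le O(1)\sum_{j=1}^Mf_j^p\int_0^\infty e^{-s^2}\,\omega_j\,\big(1+(s\sqrt h)^{-1/2}\big)\,ds.
\]
The inner integral is $O(1)$ for $j=1$. For $j\ge2$, it is at most
\[
j^{1/2+\xi}\int_0^\infty e^{-hs^2j^2/4}\big(1+(s\sqrt h)^{-1/2}\big)\,ds=O(j^\xi h^{-1/2})=O(1),
\]
because $j^\xi\le M^\xi=\sqrt h$. As $\sum_jf_j^p=1$, this proves the case $m=1$.

For $m>1$, let $f^{(k)}=f(\cdot,k)$. Apply the case $m=1$ in the last coordinate, then Minkowski's inequality in $L^{h/p}$, and then the induction hypothesis:
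\[
\int|\hat f|^h\le\kappa\int\Big(\sum_k\big|\widehat{f^{(k)}}\big|^p\Big)^{h/p}
\le\kappa\Big(\sum_k\big\|\widehat{f^{(k)}}\big\|_h^p\Big)^{h/p}\le\kappa^m\|f\|_p^h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We may assume $|A|\ge2$. We first reduce the dimension, so that the factor $\kappa^m$ is affordable. Let $m=\lceil2\log|A|/\log Q\rceil$. A uniformly random matrix $G\in[Q]^{m\times r}$ maps a given nonzero vector to zero with probability at most $Q^{-m}\le|A|^{-2}$. So some $G$ is injective on $A$. Let $\mu'$ be uniform on $GA$. Each coordinate of $GA$ takes at most $2rQ^2+1\le Q^3$ values.

The integral $\int|\hat\mu|^h$ is the probability that two independent sums of $h/2$ samples from $\mu$ coincide, and applying $G$ cannot decrease this probability. Lemma~\ref{lem:young} with $M=Q^3$ gives
\[
\int|\hat\mu|^h\le\kappa^m\|\mu'\|_p^h=\kappa^m|A|^{-1-\frac{\log h}{6\log Q}}
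\le\kappa\,|A|^{-1-\frac{\log h}{6\log Q}+\frac{2\log\kappa}{\log Q}}.
\]
The lemma follows with $h_0=\max\{4,\kappa^{24}\}$.
\end{proof}

\end{document}
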